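\documentclass[leqno]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{definiti}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{exa}{Example}
\DeclareMathOperator{\clm}{clm}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\cone}{cone}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}

\title{A short proof of the calmness modulus formula\\
for linear semi-infinite programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
C\'anovas, Kruger, L\'opez, Parra and Th\'era bounded from below the calmness
modulus of the argmin mapping of a canonically perturbed linear semi-infinite
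program with a unique solution, and proved that their bound is exact for
finitely many constraints. We give a short proof of this theorem that quotes
only the Karush--Kuhn--Tucker conditions and the convex sum rule. Both
inequalities come from one identity, obtained by truncating the constraint
residual. One more estimate shows that, under the Slater condition, the bound
is also exact for infinitely many constraints. It gives the modulus without
uniqueness as well, and confirms under that condition their conjecture that
perturbing the objective function does not change the modulus.
\end{abstract}

\section{Introduction}

Let $T$ be a nonempty compact Hausdorff space and let $t\mapsto a_t\in\R^p$ be
a fixed continuous function on $T$. Each pair $(c,b)\in\R^p\times C(T,\R)$
determines a linear program
\[
\begin{array}{rll}
P(c,b): & \text{minimize} & \langle c,x\rangle\\
        & \text{subject to} & \langle a_t,x\rangle\le b_t,\quad t\in T,
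\end{array}
\]
with feasible set $\cF(b)$ and optimal set $\cS(c,b)$. We call $\cS$ the
\emph{argmin mapping} and put $\cS_c:=\cS(c,\cdot)$. The space $\R^p$ carries
any norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$, and $d$, $d_*$ are the
corresponding distances. Parameters are measured by
$\|(c,b)\|:=\max\{\|c\|_*,\|b\|_\infty\}$.

\begin{definiti}
Let $G$ be a set-valued mapping between normed spaces and let
$\bar x\in G(\bar y)$. A number $\kappa>0$ is a \emph{calmness constant} of $G$
at $(\bar y,\bar x)$ if
\[
d(x,G(\bar y))\le\kappa\|y-\bar y\|
\quad\text{for all }(y,x)\in\gph G\text{ near }(\bar y,\bar x).
\]
The \emph{calmness modulus} $\clm G(\bar y,\bar x)$ is the infimum of these
constants, and is $+\infty$ if there are none.
\end{definiti}

The main theorem of C\'anovas, Kruger, L\'opez, Parra and Th\'era
\cite[Theorems 6 and 7, Corollary 8]{CKLPT} compares the calmness modulus of
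$\cS$ with a constant $C_1$, defined in \eqref{C1} below. It says that $C_1$ is
a lower bound when the Slater condition holds and the solution is unique, an
upper bound when $T$ is finite, and the exact modulus when $T$ is finite and
the solution is unique. Our purpose is to prove all three statements by simpler
means.

In \cite{CKLPT}, the proof of the lower bound decomposes a subgradient by the
theorems of Ioffe--Tikhomirov and Mazur, applies Ascoli's distance formula, and
builds a sequence of nearly smallest perturbations with Urysohn's lemma. The
proof of the upper bound passes through auxiliary feasible set mappings and the
error bound theorem \cite[Theorem 1]{KNT}. We observe that a smallest
perturbation exists and can be written down: it is the constraint residual,
truncated from below (Lemma~\ref{trunc}). This removes the approximation
argument. We never compute a subdifferential of a supremum, we need no
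auxiliary mappings, and we prove the required fact about error bounds in a few
lines.

The closest later work is that of C\'anovas, Henrion, L\'opez and Parra
\cite{CHLP}. Using minimal sets of Karush--Kuhn--Tucker (KKT) indices, they
remove the uniqueness assumption and obtain a formula that is exact for finite
$T$ and is a lower bound for infinite $T$; see also \cite[Section 2]{CCGP}.
For unique solutions, \cite{CHPT16} gives a point-based formula when $T$ is
finite, and \cite{CHPT15} gives an upper estimate for semi-infinite programs in
which all the data are perturbed. H\"older calmness of convex semi-infinite
programs is studied in \cite{KLYZ}. By \cite{CHPT14}, under the Slater
condition $\cS$ is calm exactly when $\cS_c$ is. Equality of the two moduli for
infinite $T$ is conjectured in \cite[Section 6]{CKLPT}, and an exact formula in
that case is posed as an open problem in \cite[Section 7]{CKLPT}.

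Section 2 contains the two tools we use. Section 3 proves the lower bound, and
Section 4 proves the upper bound and the exact formula for finite $T$. This
completes the proof of the theorem of \cite{CKLPT}. Section 5 goes beyond it
and settles the conjecture and the open problem under the Slater condition.
Section 6 has two examples, and Section 7 summarizes the results and their
sources.

\section{Preliminaries}

We write $\cone X$ for the convex cone generated by $X$, with
$\cone\emptyset=\{0\}$. We put $\alpha_+:=\max\{\alpha,0\}$ and
$[f\le0]:=\{x\mid f(x)\le 0\}$, and $\partial$ is the subdifferential of convex
analysis. A supremum or upper limit of nonnegative numbers over the empty set
is $0$. The indices active at $x\in\cF(b)$ form the set
\[
T_b(x):=\{t\in T\mid\langle a_t,x\rangle=b_t\}.
\]
Problem $P(c,b)$ satisfies the \emph{Slater condition} if some point satisfies
all its constraints strictly. We use the KKT conditions in the following
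textbook form (see \cite{GL}; the bound on $|D|$ is Carath\'eodory's theorem).

\begin{prop}\label{KKT}
Let $x\in\cF(b)$. If there is a set $D$ such that
\begin{equation}\label{kkt}
D\subset T_b(x),\qquad |D|\le p,\qquad -c\in\cone\{a_t\mid t\in D\},
\end{equation}
then $x\in\cS(c,b)$. The converse holds if $T$ is finite or $P(c,b)$ satisfies
the Slater condition.
\end{prop}

From now on we fix $(\bar c,\bar b)$ and a point
$\bar x\in\bar S:=\cS(\bar c,\bar b)$, and we abbreviate
\[
\clm\cS:=\clm\cS((\bar c,\bar b),\bar x),\qquad
\clm\cS_{\bar c}:=\clm\cS_{\bar c}(\bar b,\bar x).
\]
Taking $c=\bar c$ in the definition shows that $\clm\cS\ge\clm\cS_{\bar c}$.

For a convex function $f:\R^p\to\R$ with $f(\bar x)\le0$, let
\[
E(f):=\limsup_{\substack{x\to\bar x\\ f(x)>0}}\frac1{d_*(0,\partial f(x))}.
\]
The next lemma is known \cite{AC,KNT}. We prove it by the usual
finite-dimensional substitute for Ekeland's principle (cf.\ \cite{HU}).

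\begin{lem}\label{EB}
$E(f)$ is the infimum of the numbers $\kappa>0$ such that
\begin{equation}\label{eb}
d(x,[f\le0])\le\kappa f(x)_+\quad\text{for all $x$ near }\bar x.
\end{equation}
\end{lem}

\begin{proof}
Put $Z:=[f\le0]$. Suppose that \eqref{eb} holds. Let $x$ be near $\bar x$ with
$f(x)>0$, and let $u\in\partial f(x)$. Since $f(x)\le\langle u,x-z\rangle$ for
all $z\in Z$, we have $f(x)\le\|u\|_*\,d(x,Z)\le\kappa\|u\|_*f(x)$. Hence
$E(f)\le\kappa$.

Suppose that \eqref{eb} fails, so that $\kappa f(x)_+<d(x,Z)$ at points $x$
arbitrarily near $\bar x$. For such an $x$, let $y$ minimize the continuous
coercive function $\kappa f(\cdot)_++\|\cdot-x\|$. Then
\[
\|y-x\|\le\kappa f(x)_+<d(x,Z)\le\|x-\bar x\|,
\]
so $f(y)>0$ and $\|y-\bar x\|\le2\|x-\bar x\|$. As $f_+=f$ near $y$, the sum
rule \cite[Theorem 23.8]{R} gives
$0\in\kappa\,\partial f(y)+\{v\mid\|v\|_*\le1\}$, that is,
$d_*(0,\partial f(y))\le1/\kappa$. Hence $E(f)\ge\kappa$.
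\end{proof}

\section{Lower bound on the calmness modulus}

Let $r_t(x):=\langle a_t,x\rangle-\bar b_t$ be the residual of the $t$th
nominal constraint. Following \cite{CKLPT}, we attach to each finite set
$D\subset T$ the continuous convex function
\[
f_D(x):=\max\{\,r_t(x),\ t\in T;\ \ -r_t(x),\ t\in D\,\},
\]
and we let $\cK$ be the family of sets $D$ that satisfy \eqref{kkt} at
$(\bar c,\bar b,\bar x)$. The inequality $f_D(x)\le0$ says that
$x\in\cF(\bar b)$ and $D\subset T_{\bar b}(x)$. So Proposition~\ref{KKT} gives
\begin{equation}\label{incl}
\bar x\in[f_D\le0]\subset\bar S\qquad\text{for all }D\in\cK.
\end{equation}
The constant of \cite{CKLPT} is
\begin{equation}\label{C1}
C_1:=\sup_{D\in\cK}E(f_D)
=\sup_{D\in\cK}\ \limsup_{\substack{x\to\bar x\\ f_D(x)>0}}
\frac1{d_*(0,\partial f_D(x))}.
\end{equation}
Both bounds on the modulus come from the following identity.

\begin{lem}\label{trunc}
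For every finite $D\subset T$ and every $x\in\R^p$,
\[
f_D(x)_+=\min\{\|b-\bar b\|_\infty\mid
b\in C(T,\R),\ x\in\cF(b),\ D\subset T_b(x)\}.
\]
\end{lem}

\begin{proof}
The conditions on $b$ say that $r_t(x)\le b_t-\bar b_t$ on $T$, with equality
on $D$. They imply $\varepsilon:=f_D(x)_+\le\|b-\bar b\|_\infty$. Conversely,
the continuous function
\begin{equation}\label{b}
b_t:=\bar b_t+\max\{r_t(x),-\varepsilon\}
\end{equation}
meets these conditions because $r_t(x)\ge-\varepsilon$ on $D$, and it satisfies
$\|b-\bar b\|_\infty\le\varepsilon$ because $r_t(x)\le\varepsilon$ on $T$.
\end{proof}

\begin{theo}\label{lower}
If $D\in\cK$ and $[f_D\le0]=\bar S$, then $\clm\cS_{\bar c}\ge E(f_D)$. In
particular, if $\bar S=\{\bar x\}$, then
\[
\clm\cS\ge\clm\cS_{\bar c}\ge C_1.
\]
\end{theo}

\begin{proof}
Let $\kappa$ be a calmness constant of $\cS_{\bar c}$ at $(\bar b,\bar x)$.
Given $x$, define $b$ by \eqref{b}. Then $x\in\cS_{\bar c}(b)$ by
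Proposition~\ref{KKT}, and $\|b-\bar b\|_\infty=f_D(x)_+\to0$ as $x\to\bar x$.
Hence, for $x$ near $\bar x$,
\[
d(x,[f_D\le0])=d(x,\bar S)\le\kappa\|b-\bar b\|_\infty=\kappa f_D(x)_+,
\]
and $E(f_D)\le\kappa$ by Lemma~\ref{EB}. If $\bar S=\{\bar x\}$, this applies
to every $D\in\cK$ by \eqref{incl}.
\end{proof}

\section{Calmness modulus for finitely constrained programs}

The upper bound needs neither uniqueness nor the Slater condition. Its first
step, that nearby KKT sets are nominal KKT sets, is the observation used in
\cite[Theorem 7]{CKLPT}.

\begin{theo}\label{upper}
If $T$ is finite, then $\clm\cS=\clm\cS_{\bar c}\le C_1$.
\end{theo}

\begin{proof}
For each of the finitely many $D\subset T$, the triples $(c,b,x)$ that satisfy
$x\in\cF(b)$ and \eqref{kkt} form a closed set, which misses
$(\bar c,\bar b,\bar x)$ unless $D\in\cK$. So if $((c,b),x)\in\gph\cS$ is near
$((\bar c,\bar b),\bar x)$, the set $D\subset T_b(x)$ supplied by
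Proposition~\ref{KKT} belongs to $\cK$. The same proposition then gives
$x\in\cS_{\bar c}(b)$. Thus every calmness constant of $\cS_{\bar c}$ is one of
$\cS$, and the two moduli agree.

Now let $\kappa>C_1$. By Lemma~\ref{EB}, the finitely many functions $f_D$,
$D\in\cK$, satisfy \eqref{eb} on a common neighborhood of $\bar x$. For
$((c,b),x)$ and $D$ as above, with $x$ in this neighborhood, \eqref{incl} and
Lemma~\ref{trunc} give
\[
d(x,\bar S)\le d(x,[f_D\le0])\le\kappa f_D(x)_+\le\kappa\|b-\bar b\|_\infty.
\]
Hence $\clm\cS\le\kappa$.
\end{proof}

Theorems \ref{lower} and \ref{upper} together give the exact formula.

\begin{cor}\label{exact}
If $T$ is finite and $\bar S=\{\bar x\}$, then $\clm\cS=\clm\cS_{\bar c}=C_1$.
\end{cor}

\section{Calmness modulus for semi-infinite programs}

When $T$ is infinite, the KKT indices of a nearby problem need not be active at
$\bar x$, and the proof of Theorem~\ref{upper} breaks down. We show that these
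indices can be replaced by their limits at a cost of $o(d(x,\bar S))$, which
does not affect the modulus.

As in \cite{CHLP}, let $\cM$ be the family of inclusion-minimal members of
$\cK$. For $D\in\cM$ we have $-\bar c=\sum_{t\in D}\lambda_ta_t$ with all
$\lambda_t>0$. If $z\in\bar S$, then
$\sum_{t\in D}\lambda_tr_t(z)=\langle\bar c,\bar x-z\rangle=0$ and no term is
positive, so $r_t(z)=0$ for all $t\in D$. With \eqref{incl}, this gives the
equality of \cite[Proposition 4.1]{CHLP}:
\begin{equation}\label{min}
[f_D\le0]=\bar S\qquad\text{for all }D\in\cM.
\end{equation}

\begin{theo}\label{semi}
If $P(\bar c,\bar b)$ satisfies the Slater condition, then
\begin{equation}\label{formula}
\clm\cS=\clm\cS_{\bar c}=\sup_{D\in\cM}E(f_D).
\end{equation}
If moreover $\bar S=\{\bar x\}$, this common value is $C_1$.
\end{theo}

\begin{proof}
By \eqref{min} and Theorem~\ref{lower},
$\clm\cS\ge\clm\cS_{\bar c}\ge\sup_{D\in\cM}E(f_D)$. To prove \eqref{formula},
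it suffices to find, for each $\kappa$ with $0<\kappa<\clm\cS$, a set $D\in\cM$
with $E(f_D)\ge\kappa$. Since $\kappa$ is not a calmness constant, there are
$((c^n,b^n),x^n)\in\gph\cS$ converging to $((\bar c,\bar b),\bar x)$ such that
\[
\delta_n:=d(x^n,\bar S)>\kappa\varepsilon_n,
\qquad\text{where }\varepsilon_n:=\|b^n-\bar b\|_\infty.
\]

We first choose $D$. Take $\hat x$ and $\rho>0$ with $r_t(\hat x)\le-2\rho$ on
$T$. We may assume that $\varepsilon_n\le\rho$, so that
$b^n_t-\langle a_t,\hat x\rangle\ge\rho$ on $T$. By Proposition~\ref{KKT},
after passing to a subsequence there is a fixed $k\in\{0,\dots,p\}$ such that
\[
-c^n=\sum_{i=1}^k\lambda_i^na_{t_i^n},\qquad
\lambda_i^n\ge0,\quad t_i^n\in T_{b^n}(x^n).
\]
The multipliers are bounded, because
\[
\rho\sum_i\lambda_i^n\le\sum_i\lambda_i^n\langle a_{t_i^n},x^n-\hat x\rangle
=\langle c^n,\hat x-x^n\rangle.
\]
The set $\{(a_t,\bar b_t)\mid t\in T\}\subset\R^{p+1}$ is compact. So, along a
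further subsequence, $\lambda_i^n\to\lambda_i$ and
$(a_{t_i^n},\bar b_{t_i^n})\to(a_{t_i},\bar b_{t_i})$ for some $\lambda_i\ge0$
and $t_i\in T$. Then $-\bar c=\sum_i\lambda_ia_{t_i}$, and
$|r_{t_i^n}(x^n)|\le\varepsilon_n$ yields $r_{t_i}(\bar x)=0$. Hence
$\{t_1,\dots,t_k\}$ belongs to $\cK$ and contains some $D\in\cM$.

We now estimate $f_D(x^n)$. Put $\eta_n:=\sum_i\|a_{t_i^n}-a_{t_i}\|_*$, which
tends to $0$. Let $t=t_i\in D$ and $s=t_i^n$. On $\bar S$ we have
$r_s\le0=r_t$. So the function $r_s-r_t$ is nonpositive on $\bar S$, and it is
Lipschitz with constant $\eta_n$. Its value at $x^n$ is therefore at most
$\eta_n\delta_n$, which gives
\begin{equation}\label{key}
-r_t(x^n)\le-r_s(x^n)+\eta_n\delta_n\le\varepsilon_n+\eta_n\delta_n.
\end{equation}
Also $r_t(x^n)\le\varepsilon_n$ for every $t\in T$, since $x^n\in\cF(b^n)$.
Therefore
\[
f_D(x^n)_+\le\varepsilon_n+\eta_n\delta_n\le(\kappa^{-1}+\eta_n)\,\delta_n.
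\]
By \eqref{min}, $d(x^n,[f_D\le0])=\delta_n>0$. So $f_D$ satisfies \eqref{eb}
with no constant smaller than $\kappa$, and $E(f_D)\ge\kappa$ by
Lemma~\ref{EB}. This proves \eqref{formula}.

Finally, \eqref{formula} gives $\clm\cS\le C_1$ because $\cM\subset\cK$. When
$\bar S=\{\bar x\}$, Theorem~\ref{lower} gives the reverse inequality.
\end{proof}

\begin{rem}\label{finite}
For finite $T$, formula \eqref{formula} holds without the Slater condition, as
shown in \cite[Corollary 4.1]{CHLP}. To recover this, shrink $D$ to a member of
$\cM$ in the proof of Theorem~\ref{upper}, and use \eqref{min} and
Theorem~\ref{lower} for the lower bound.
\end{rem}

\section{Illustrative examples}

When $\bar S=\{\bar x\}$, the numbers $E(f_D)$, $D\in\cK$, can be read off from
the active constraints. In this case $f_D$ vanishes at $\bar x$ and is positive
elsewhere. By convexity, \eqref{eb} for $f_D$ is then equivalent to
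$\|h\|\le\kappa f_D'(\bar x;h)$ for all $h$. By Danskin's theorem \cite{D}, the
directional derivative $f_D'(\bar x;h)$ is the largest slope in the direction
$h$ among the affine functions that define $f_D$ and vanish at $\bar x$. Hence
$E(f_D)=\sup\{\|h\|\mid h\in Q_D\}$, where
\[
Q_D:=\{h\mid\langle a_t,h\rangle\le1,\ t\in T_{\bar b}(\bar x);\ \
\langle a_t,h\rangle\ge-1,\ t\in D\}.
\]

\begin{exa}
The following problem in the Euclidean plane is \cite[Example 3]{CKLPT}, where
its modulus is found by a separate geometric argument:
\[
\begin{array}{rll}
\text{minimize} & x_1\\
\text{subject to} & (\cos t)x_1+(\sin t)x_2\le1, & t\in[-\pi,\pi],\\
 & -x_1-x_2\le1, & t=4,\\
 & -x_1+x_2\le1, & t=5.
\end{array}
\]
The origin is a Slater point, the only solution is $\bar x=(-1,0)$, and $\cM$
consists of $\{-\pi\}$, $\{\pi\}$ and $\{4,5\}$. For the first two sets, $Q_D$
is the triangle with vertices $(-1,0)$ and $(1,\pm2)$. For the third, it is the
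square $|h_1|+|h_2|\le1$. Theorem~\ref{semi} gives
$\clm\cS=\clm\cS_{\bar c}=\sqrt5$.
\end{exa}

\begin{exa}\label{noslater}
The Slater condition cannot be omitted from Theorem~\ref{semi}, even if the
solution is unique and satisfies the KKT conditions. With $p=1$ and
$T=[0,1]\cup\{2\}$, consider
\[
\begin{array}{rll}
\text{minimize} & x\\
\text{subject to} & -tx\le t^2, & t\in[0,1],\\
 & -x\le0, & t=2.
\end{array}
\]
Here $\bar S=\{0\}$, $\cK=\cM=\{\{2\}\}$ and $f_{\{2\}}(x)=|x|$, so $C_1=1$.
For $s\in(0,1]$ we have $f_{\{s\}}(s)=2s^2$ and $-\bar c\in\cone\{a_s\}$. By
Lemma~\ref{trunc} and Proposition~\ref{KKT}, $s\in\cS_{\bar c}(b)$ for some $b$
with $\|b-\bar b\|_\infty=2s^2$. Letting $s\to0$ gives
$\clm\cS_{\bar c}=+\infty$.
\end{exa}

\section{Concluding remarks}

We have proved the following.
\begin{itemize}
\item If the solution is unique, then $\clm\cS\ge\clm\cS_{\bar c}\ge C_1$. If
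$T$ is finite, then $\clm\cS=\clm\cS_{\bar c}\le C_1$. These statements and
Corollary~\ref{exact} are the main theorem of \cite{CKLPT}, and their proofs
use nothing from Sections 5 and 6.
\item Under the Slater condition, $\clm\cS=\clm\cS_{\bar c}$ for every compact
Hausdorff $T$, and \eqref{formula} gives the common value whether or not the
solution is unique.
\end{itemize}
We have not treated the two supplementary upper estimates in
\cite[Section 5]{CKLPT}.

The family $\cK$ and the functions $f_D$ are taken from \cite{CKLPT}. So is the
idea that $f_D(x)$ measures the least perturbation that makes $x$ a KKT point,
which appears there as an informal guide and is realized up to a factor tending
to $1$. The family $\cM$ and the lower bound in \eqref{formula} are due to
\cite{CHLP}. Passing to the limit in the KKT conditions under the Slater
condition is standard; see \cite{CHPT14} and \cite[Section 5.1]{CKLPT}.

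The two steps contributed here are the truncation \eqref{b} and the estimate
\eqref{key}. We know of no earlier proof of the upper bound in \eqref{formula}
for infinite $T$. We have not compared it in detail with the estimate for fully
perturbed problems in \cite{CHPT15}, so the two may overlap when the solution
is unique.

\end{document}
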